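# The Depth of an Asymptotic Multiple Objective Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how complicated the long-run division of the weights of a dynamic multiple objective linear program can be. For polynomial data, the asymptotic optimal partition of almost every weight can be found by finitely many static cost comparisons, each breaking the ties of the one before. We call the least number of comparisons the depth. Suppose that the maximal minors of the augmented constraint matrix have degree at most $D\ge1$ and that the costs have degree at most $d$. We prove that with three or more objectives the largest possible depth is exactly $d+\lfloor 7D/3\rfloor+2$, however many variables and constraints are allowed. We also show that depth delays stabilization. If $k$ is a positive integer and the stabilization time of a uniformly random weight has a finite moment of order $k-1$, then the depth $h$ satisfies $k(h-2)\le d+7D/3$. For nonnegative costs the sharp constant is $4/3$, and we apply this to an economy with several kinds of labor.

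**Keywords:** Multiple objective linear program, asymptotic programming, optimal partition, weight set decomposition

## 1 An Introduction to Asymptotic Weight Sets

A dynamic multiple objective linear program is given by an $m\times n$ matrix $A(t)$, an $m$-vector $b(t)$, and a $q\times n$ cost matrix $C(t)$, where $q\ge2$. Its pareto optimal points at time $t$ are the solutions of

$$LP(w,t):\qquad \min_x\{w^TC(t)x : A(t)x=b(t),\ x\ge0\}$$

as the weight $w$ ranges over $W=\{w\in\mathbb R^q:w>0\}$. The *optimal partition* $(B|N)$ of $LP(w,t)$ places an index in $B$ if the corresponding variable is positive in some optimal solution, and in $N$ otherwise.

The study of linear programs for large $t$ goes back to Jeroslow [9]. Hasfura-Buenaga, Holder, and Stuart [6] show that the optimal partition is eventually constant for a class of data that includes polynomials. Cayton and Holzer [4] treat several objectives (see also [3]). They introduce the time $T(w)$ at which the partition of $LP(w,t)$ stabilizes, and the sets $V^i$ of weights that share an asymptotic optimal partition. They prove that each $V^i$ is convex, and they ask when $T$ is bounded.

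We call the nonempty interiors of the sets $V^i$ the *cells* of the program and denote them by $U_i$. If the data are constant, one comparison identifies the cell of a weight: there are vectors $a_i$ such that $w^Ta_i<w^Ta_j$ whenever $w\in U_i$ and $j\ne i$. This can fail for dynamic data. As an example, consider

$$\min\{t(w_1-w_2)x_1+(w_2-w_3)x_2 : x_1+x_2+x_3=1,\ x\ge0\}.$$

In the long run $x_1$ is chosen when $w_1<w_2$, and only the remaining weights are divided by the plane $w_2=w_3$. The second boundary stops where it meets the first, and two comparisons are needed.

Accordingly, the *depth* of a set $S$ of cells is the least $h$ for which there are vectors $a_i^1,\dots,a_i^h\in\mathbb R^q$, $i\in S$, such that

$$(w^Ta_i^1,\dots,w^Ta_i^h)<_{\rm lex}(w^Ta_j^1,\dots,w^Ta_j^h)\quad\text{for all distinct } i,j\in S \text{ and all } w\in U_i. \tag{1}$$

A single cell has depth $0$. The depth of a program is the depth of the set of all its cells, so it depends only on the shapes of the sets $V^i$. Our goal is to find how deep a program of given degree can be, and what depth implies about $T$.

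Partitions of this hierarchical kind are known in geometry. Akopyan and Karasev [1] show that they are limits of partitions of depth one. Bourne, Gallouët, Mérigot, and Natale [2] prove the converse for partitions with prescribed volumes, and Whitmeyer [13] obtains the same class in information design. Jaume and Rote [8] define a canonical hierarchy for a polyhedral subdivision and show that it can be arbitrarily tall. These results describe the class of limits, but they do not relate depth to the data of a program.

In optimization, the standard tool is the lexicographic comparison of Laurent coefficients [5, 11, 12]. We say that a program with polynomial data has *degree* $(D,d)$ if every $m\times m$ minor of $[A(t)|b(t)]$ has degree at most $D$ and every entry of $C(t)$ has degree at most $d$. For instance, the first condition holds if $D$ constraints are affine in $t$ and the others are constant. A nonzero difference of the objective vectors of two vertices then has degree between $-2D$ and $d+D$. Comparing coefficients therefore gives $h\le d+3D+1$. We show that for $q\ge3$ and $D\ge1$ the exact answer is

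$$d+\lfloor 7D/3\rfloor+2.$$

Section 2 proves the upper bound, together with its refinement by the moments of $T$. Section 3 constructs programs that attain it. Section 4 treats nonnegative costs and the economic model of [4].

## 2 The Main Result

The bound comes from two opposing estimates. Each level of the hierarchy forces some objective vectors closer together by a power of $t$. On the other hand, rational vectors with small denominators cannot span a very small tetrahedron. We work throughout under the following assumption.

**Assumption 1.** *The data are polynomial in $t$ and have degree $(D,d)$. For all large $t$, the matrix $A(t)$ has rank $m$ and $LP(w,t)$ has an optimal solution for every $w\in W$.*

For a nonzero vector $v(t)$ of rational functions, $\deg v$ is the integer for which $t^{-\deg v}v(t)$ has a finite nonzero limit as $t\to\infty$. This limit is the *leading coefficient* of $v$. We set $\deg0=-\infty$.

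**Lemma 2.1.** *There are a time $t_0\ge1$ and finitely many distinct vectors $p_i(t)\in\mathbb R(t)^q$ with the following properties.*

1. *Each $p_i$ is a polynomial vector of degree at most $d+D$ divided by a polynomial $\Delta_i$ of degree at most $D$.*
2. *For $t\ge t_0$, the optimal partition of $LP(w,t)$ and the set $I(w,t)$ of indices minimizing $w^Tp_i(t)$ determine each other, by a rule independent of $w$ and $t$.*

*Proof.* The signs of all minors of the data are eventually constant. Hence so are the feasible bases, the supports of the vertices, and the union $Z_0$ of the supports of the vectors $x\ge0$ with $Ax=0$ and $Cx=0$. Let the $p_i$ be the distinct vectors $Cx$ at the vertices. Cramer's rule gives the first property.

Every recession direction $x$ satisfies $w^TCx\ge0$ for all $w\in W$, so $Cx\ge0$. Thus $w^TCx=0$ only if $Cx=0$. Let $Z_i$ be the union of the supports of the vertices with objective vector $p_i$. Then $B=Z_0\cup\bigcup_{i\in I(w,t)}Z_i$. Conversely, a feasible point is optimal exactly when its support lies in $B$, so $I(w,t)=\{i:Z_i\subseteq B\}$. □

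We may therefore take

$$T(w)=\inf\{\tau\ge t_0: I(w,t)\text{ is constant for }t\ge\tau\}.$$

This function is semialgebraic and is unchanged by scaling $w$. Integrability refers to Lebesgue measure $\mu$ on $(0,1)^q$. For the rest of this section, $k$ is a positive integer such that $T^{k-1}$ is integrable. The choice $k=1$ is always available.

Let $\nu_{ij}$ be the leading coefficient of $p_j-p_i$. Away from the hyperplanes $\nu_{ij}^\perp$, the set $I(w,t)$ is eventually a singleton. The cells are thus the nonempty sets among

$$U_i=\{w\in W: w^T\nu_{ij}>0\text{ for all }j\ne i\},$$

and their union is dense in $W$. Two cells $i$ and $j$ are *adjacent* if their closures meet in a set of dimension $q-1$. This set is a *wall*, and its normal is $\nu_{ij}$. Our first estimate says that walls must converge quickly if $T$ has a high moment.

**Lemma 2.2.** *If $i$ and $j$ are adjacent and $\delta=\deg(p_j-p_i)$, then the distance from $p_j(t)-p_i(t)$ to the ray $\mathbb R_{\ge0}\nu_{ij}$ is $O(t^{\delta-k})$.*

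*Proof.* Put $\nu=\nu_{ij}$, and write $t^{-\delta}(p_j-p_i)=\lambda(t)\nu+v(t)$ with $v\perp\nu$. Then $\lambda\to1$ and $v\to0$. If $v=0$ we are done. Otherwise $v=t^{-\kappa}(\nu'+O(1/t))$ for an integer $\kappa\ge1$ and a nonzero $\nu'\perp\nu$. We must show that $\kappa\ge k$.

The wall spans $\nu^\perp$. So it contains a point $w_0\in(0,1)^q$ that lies on none of the other hyperplanes and has $w_0^T\nu'\ne0$. Exchanging $i$ and $j$ if necessary, we assume that $w_0^T\nu'>0$.

Fix a small ball about $w_0$ and a small constant $c>0$. The weights in the ball with $-ct^{-\kappa}<w^T\nu<0$ belong to $U_j$. For large $t$ they also satisfy $w^T(p_j(t)-p_i(t))>0$, so they have $T(w)\ge t$. Hence $\mu(T\ge t)$ is at least a positive multiple of $t^{-\kappa}$. Integrability gives $t^{k-1}\mu(T\ge t)\to0$, and therefore $\kappa>k-1$. □

To pass from single walls to groups of cells, we use a classical error bound.

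**Lemma 2.3** (Hoffman [7]). *For every real matrix $H$ there is a constant $\Gamma$ such that the distance from any vector $a$ to $\{a':Ha'\le0\}$ is at most $\Gamma\|(Ha)^+\|$, where $(\cdot)^+$ is the positive part.*

For a nonempty set $S$ of cells, let $R(S)$ be the interior of the closure of their union. We call $S$ a *cluster* if $R(S)$ is convex. The set of all cells is a cluster. The walls of $S$ are the walls between its members, and we put

$$\delta(S)=\max_{i,j\in S}\deg(p_j-p_i).$$

A generic segment joining two cells of a cluster stays in $R(S)$ and avoids the intersections of distinct hyperplanes $\nu_{ij}^\perp$. It therefore changes cells only by crossing walls of $S$.

The next lemma splits a cluster in the manner of the finest regular coarsening of Jaume and Rote [8]. The new point is the estimate in part 2.

**Lemma 2.4.** *A cluster $S$ with at least two cells can be partitioned into smaller clusters $S'$ so that*

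1. *$\operatorname{depth}(S)\le1+\max_{S'}\operatorname{depth}(S')$;*
2. *$\delta(S')\le\delta(S)-k$ for each $S'$;*
3. *each $R(S')$ lies in a halfspace $\{w:w^T\nu>0\}$, where $\nu$ is in the span of the wall normals of $S$.*

*Proof.* Consider the polyhedral cone

$$K=\{(a_i)_{i\in S}: a_j-a_i\in\mathbb R_{\ge0}\nu_{ij}\text{ for all adjacent }i,j\in S\}.$$

Let $a\in K$. Follow a generic segment from $w\in U_i$ to $U_j$, passing through the cells $i=i_0,i_1,\dots,i_r=j$. The linear function defined by $\nu_{i_li_{l+1}}$ is positive on the segment just before the crossing from $i_l$ to $i_{l+1}$, and zero at the crossing. It is therefore positive at $w$. Summing over the crossings and using continuity, we get

$$w^Ta_i\le w^Ta_j\qquad\text{for all }w\in U_i\text{ and }i,j\in S. \tag{2}$$

Since $U_i$ is open, the inequality is strict unless $a_i=a_j$. The same sum shows that $a_j-a_i$ lies in the span of the wall normals of $S$.

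Call $i$ and $j$ equivalent if $a_i=a_j$ for every $a\in K$, and let the sets $S'$ be the equivalence classes. Fix $a$ in the relative interior of $K$. Then $a_i=a_j$ holds only for equivalent cells. By (2), for $i\in S'$ we have

$$R(S')=\{w\in R(S): w^Ta_i<w^Ta_j\text{ for all }j\in S\setminus S'\}, \tag{3}$$

so $S'$ is a cluster. Using $a$ as the first comparison, followed by the comparisons for each class, proves part 1.

By Lemmas 2.2 and 2.3, the vector $(p_i(t))_{i\in S}$ is within distance $O(t^{\delta(S)-k})$ of $K$. Hence $p_j-p_i=O(t^{\delta(S)-k})$ for equivalent $i$ and $j$, which is part 2. In particular, no class is all of $S$. Part 3 now follows from (3). □

Induction on the number of cells shows that every cluster has finite depth. We next show that the last three levels of a hierarchy use three independent directions.

**Lemma 2.5.** *Let $l\in\{1,2,3\}$. The wall normals of a cluster of depth at least $l$ span a space of dimension at least $l$.*

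*Proof.* A cluster of positive depth has a wall, which settles the case $l=1$. For the other cases we first prove a claim: if no two distinct wall hyperplanes of a cluster $S$ meet in $R(S)$, then $S$ has depth at most one.

These hyperplanes cut $R(S)$ into chambers. Each chamber lies in one cell, because a generic segment within it crosses no wall. Let $H$ be a wall hyperplane. The set $H\cap R(S)$ is convex and meets no other wall hyperplane, so it borders exactly two chambers. These lie in different cells, since $H$ contains a wall. Thus no cell of $S$ meets $H$, and the cells are exactly the chambers.

Choose a normal $\nu_H$ for each $H$, and let $a_i$ be the sum of those $\nu_H$ that are negative on $U_i$. For $w\in U_i$, this is the sum that includes every negative term $w^T\nu_H$ and no positive one. So (1) holds with $h=1$, and the claim is proved.

If the normals span a line, there is only one wall hyperplane, and the depth is at most one. Suppose that they span a plane $E$. Any two distinct wall hyperplanes then meet in $E^\perp$. By part 3 of Lemma 2.4, each $R(S')$ misses $E^\perp$. The claim shows that each $S'$ has depth at most one, so $S$ has depth at most two. □

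We finish with a determinant estimate. It is the idea behind the simplex lemma of Diophantine approximation (see [10]), applied here to rational functions.

**Theorem 2.6.** *Under Assumption 1, let $h$ be the depth of the program, and let $k$ be a positive integer such that $T^{k-1}$ is integrable. Then*

$$k(h-1)\le d+3D\qquad\text{and}\qquad k(h-2)\le d+\tfrac73D.$$

*In particular, $h\le d+\lfloor7D/3\rfloor+2$ for every program satisfying Assumption 1.*

*Proof.* We may assume that $h\ge1$. Let $S_h$ be the set of all cells. Repeated use of Lemma 2.4 gives clusters $S_h\supset S_{h-1}\supset\dots\supset S_1$ with

$$\operatorname{depth}(S_l)\ge l\qquad\text{and}\qquad\delta(S_l)\le\delta(S_h)-k(h-l).$$

Let $1\le r\le\min\{3,h\}$. Wall normals are leading coefficients of differences $p_j-p_i$, and vectors with independent leading coefficients are independent over $\mathbb R(t)$. By Lemma 2.5, for $l\le r$ the vectors $p_i$, $i\in S_l$, have an affine hull of dimension at least $l$ over $\mathbb R(t)$. We can therefore choose $i_0,i_1\in S_1$, and then $i_l\in S_l$ for $2\le l\le r$, so that $p_{i_0},\dots,p_{i_r}$ are affinely independent.

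Let $\Phi$ be a nonzero $r\times r$ minor of the matrix with columns $p_{i_l}-p_{i_0}$, $l=1,\dots,r$. Column $l$ has degree at most $\delta(S_l)$, so

$$\deg\Phi\le r\,\delta(S_h)-k\sum_{l=1}^r(h-l).$$

The function $\Phi$ is also an $(r+1)\times(r+1)$ minor of the matrix with columns $(1,p_{i_l})$, $l=0,\dots,r$. Hence $\Delta_{i_0}\cdots\Delta_{i_r}\Phi$ is a nonzero polynomial, and its degree is nonnegative. Combining the two facts gives

$$k\sum_{l=1}^r(h-l)\le r\,\delta(S_h)+(r+1)\max_{i\in S_h}\deg\Delta_i. \tag{4}$$

By Lemma 2.1, the right side is at most $r(d+D)+(r+1)D$. Taking $r=1$ gives the first inequality. Taking $r=3$ gives the second when $h\ge3$, and the second is trivial when $h\le2$. □

If $T$ is bounded, every $k$ is allowed, and so $h\le1$. A program of depth two or more therefore has an unbounded stabilization time, and the theorem names a moment that must be infinite.

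## 3 Sharpness Results

In this section $q\ge3$. We first describe a family of cells of depth $h$, and then produce it with constraints of the smallest degree that Theorem 2.6 permits.

Let $f_j=(-2j,1,j^2,0,\dots,0)^T\in\mathbb R^q$. The *staircase* with $h$ steps consists of the sets

$$Q_j=\{w\in W: w^Tf_i>0\text{ for }1\le i<j,\ \ w^Tf_j<0\},\qquad 1\le j\le h,$$

together with $Q_{h+1}=\{w\in W:w^Tf_i>0\text{ for }1\le i\le h\}$.

**Lemma 3.1.** *The staircase with $h\ge1$ steps has depth $h$.*

*Proof.* Let $a_j^l=f_j$ if $l=j$, and let $a_j^l=0$ otherwise. These vectors satisfy (1), so the depth is at most $h$. The case $h=1$ is then clear.

For the lower bound, take any vectors satisfying (1). Let $\ell(i,j)$ be the first level at which those of $Q_i$ and $Q_j$ differ. If the two cells are adjacent, the difference at that level is nonnegative on one cell and nonpositive on the other. It is therefore a multiple of their wall normal.

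For $1\le j<h$, the weight $\omega=(j+\frac12,\,j(j+1),\,1,\dots,1)^T$ satisfies $\omega^Tf_i=(i-j)(i-j-1)$. This vanishes for $i=j,j+1$ and is positive for every other integer $i$. Near $\omega$, then, $Q_j$ is adjacent to both $Q_{j+1}$ and $Q_{h+1}$ with normal $f_j$, while $Q_{j+1}$ is adjacent to $Q_{h+1}$ with normal $f_{j+1}$.

Consider the first level at which the vectors of these three cells are not all equal. Their three cyclic differences sum to zero and are multiples of $f_j$, $f_j$, and $f_{j+1}$. Since $f_j$ and $f_{j+1}$ are independent, the last difference is zero and the other two are not. Thus $\ell(j,h+1)<\ell(j+1,h+1)$ for each $j$, and at least $h$ levels are needed. □

Now fix $D\ge1$ and $d\ge0$, and put

$$e=\lfloor D/3\rfloor+1,\qquad h=d+2D+1+e=d+\lfloor7D/3\rfloor+2,\qquad\varepsilon=1/t.$$

Our program sends a flow along nodes $0,1,\dots,D$, and the flow shrinks by the factor $\varepsilon$ at each step. The variable $s_l$ is the flow passed on by node $l$. The flow can be altered by three kinds of variables.

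- *Purchases* $y_1,\dots,y_{d+D}$ add flow. Purchase $j$ enters at node $\max\{1,j-d\}$.
- *Withdrawals* $x_0,\dots,x_D$ remove flow, with $x_l$ acting at node $l$.
- *Returns* $r_1,\dots,r_e$ remove flow at node $D$ and feed it back into the chain.

Listed in this order, these $h$ variables are the *features* $u_1,\dots,u_h$. Feature $j$ will create step $j$ of the staircase. The purchases act on the objective at the scales $t^{d+D},\dots,t$, the withdrawals at $1,\dots,\varepsilon^D$, and the returns at $\varepsilon^{D+1},\dots,\varepsilon^{D+e}$.

The returns require some preparation. Since $f_j$ is quadratic in $j$, there are vectors $g_0,g_1,g_2$ such that

$$f_{h-i}=g_0+i\,g_1+\binom i2g_2\qquad\text{for all integers }i\ge0. \tag{5}$$

For each $\alpha\in\{0,1,2\}$ with $\alpha<e$, choose a block of $e-\alpha$ consecutive nodes in $\{1,\dots,D\}$, and let $\lambda_\alpha$ be its last node. We take the blocks to be disjoint. This is possible because their total length is $1$ if $e=1$, and is $3e-3\le D$ otherwise. Define

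$$c_{li}=2^{i-e}\binom{e-i}{\alpha}\quad\text{if }l=\lambda_\alpha-i+1\text{ and }1\le i\le e-\alpha,$$

and let $c_{li}=0$ in all other cases. Note that $\sum_lc_{li}\le1$.

Write $o_l=x_l+s_l$ for $l<D$, and $o_D=x_D+s_D+\sum_ir_i$. Let $J_l$ be the sum of $\sum_ic_{li}r_i$ and the purchases entering at node $l$. With a slack variable $z$, the constraints are nonnegativity and

$$o_0=1,\qquad t\,o_l=s_{l-1}+J_l\quad(1\le l\le D), \tag{6}$$

$$2\sum_lx_l+2\sum_ir_i+s_D+z=2. \tag{7}$$

The vector of objectives is

$$\sum_{j=1}^{d+D}t^{\max\{0,d+1-j\}}f_j\,y_j+\sum_{l=0}^Df_{d+D+1+l}\,x_l+\sum_\alpha g_\alpha\,o_{\lambda_\alpha}. \tag{8}$$

Exactly $D$ constraints depend on $t$, and they are affine in $t$. So the program has degree $(D,d)$.

**Lemma 3.2.** *The program (6)–(8) satisfies Assumption 1, and its cells are $Q_1,\dots,Q_{h+1}$.*

*Proof.* The variables $s_0,\dots,s_D,z$ form a basis. Solving for them gives

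$$o_l=\varepsilon^l-\sum_{a<l}\varepsilon^{l-a}x_a+\sum_{1\le a\le l}\varepsilon^{l-a+1}J_a, \tag{9}$$

$$s_l=o_l-x_l\quad(l<D),\qquad s_D=o_D-x_D-\sum_ir_i, \tag{10}$$

$$z=2-\varepsilon^D-\sum_a(2-\varepsilon^{D-a})x_a-\sum_ir_i-\sum_{a\ge1}\varepsilon^{D-a+1}J_a. \tag{11}$$

The point $u=0$ is feasible for $t\ge1$. Every feature has a negative coefficient in (11), so the feasible region is bounded. Assumption 1 follows.

By (9), the objective vector equals $\sum_j\gamma_j(t)u_j$ plus a term independent of $u$. We claim that

$$\gamma_j=\sigma_j\,(f_j+O(\varepsilon)),\qquad\text{where }\sigma_j=\begin{cases}t^{\max\{0,d+1-j\}}&\text{for a purchase,}\\ 1&\text{for a withdrawal,}\\ 2^{i-e}\varepsilon^i&\text{for the return }r_i.\end{cases}$$

For purchases and withdrawals this holds because their coefficients in every $o_l$ are $O(\varepsilon)$.

The return $r_i$ is feature $h-(e-i)$. Its entry into block $\alpha$ contributes $2^{i-e}\binom{e-i}{\alpha}\varepsilon^i$ to $o_{\lambda_\alpha}$. The same entry contributes $O(\varepsilon^{i+1})$ at the ends of later blocks and nothing at the ends of earlier ones. If $i>e-\alpha$, there is no entry, and $\binom{e-i}{\alpha}=0$. The claim now follows from (5).

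Let $u^{h+1}=0$. For $j\le h$, let $u^j$ be the following point, at which only feature $j$ is positive.

- A purchase is raised until $z=0$.
- The withdrawal $x_l$ is set to $\varepsilon^l$, which makes $s_a=0$ for all $a\ge l$.
- A return is raised until $s_D=0$, which happens at the value $\varepsilon^D(1+O(\varepsilon))$.

By (9)–(11), these points are feasible for large $t$, and their supports are distinct. The union of the $Q_j$ is dense in $W$. It therefore suffices to fix $w\in Q_j$ and show that $u^j$ is the only optimal point for large $t$. For $j=h+1$ this is immediate, since every $w^T\gamma_i$ is eventually positive.

For $j\le h$, we find a nonnegative combination $\xi$ of basic variables that vanish at $u^j$. Write it as $\xi=\xi_0-\sum_i\varphi_iu_i$. Up to a constant, the weighted objective is

$$\xi+\sum_i(w^T\gamma_i+\varphi_i)u_i.$$

We will arrange that

$$\varphi_j=-w^T\gamma_j>0\qquad\text{and}\qquad w^T\gamma_i+\varphi_i>0\quad(i\ne j). \tag{12}$$

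Then a feasible point is optimal exactly when $\xi=0$ and $u_i=0$ for all $i\ne j$, and this forces $u=u^j$. In each case below, $\pi$ is determined by the equality in (12). Recall that for $i<j$, the number $w^T\gamma_i$ is positive and of order $\sigma_i$.

*Feature $j$ is a purchase at node $l$.* Take $\xi=\pi z$. Then $\pi$ is positive and of order $\sigma_jt^{D-l+1}$. Every $\varphi_i$ is positive, which settles the earlier features. A later purchase $i$ at node $l'$ has $\varphi_i$ of order $\sigma_jt^{l'-l}$. This dominates $\sigma_i$, because either $l'>l$ and $\sigma_i\le\sigma_j$, or $l'=l$ and $\sigma_i\le\sigma_j/t$. Withdrawals and returns have $\varphi_i\ge\pi\to\infty$, while their $\gamma_i$ are bounded.

*Feature $j$ is the withdrawal $x_l$.* Take $\xi=\pi s_l+M\sum_{a>l}s_a$, where $M>\max_i|w^Tf_i|$ is a constant. Then $\pi=-w^Tf_j+O(\varepsilon)>0$. Purchases have $\varphi_i=O(\varepsilon)$, and their $w^T\gamma_i$ are bounded below by a positive constant. Earlier withdrawals have $\varphi_i\ge0$, and later ones have $\varphi_i\ge M$. For a return, $\gamma_i=O(\varepsilon)$, while $\varphi_i$ tends to $M$ if $l<D$ and to $-w^Tf_j>0$ if $l=D$.

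*Feature $j$ is a return.* Take $\xi=\pi s_D$. Then $\pi$ is positive and of order $\sigma_j$. Purchases again have $\varphi_i=O(\varepsilon)$. Withdrawals and earlier returns have $\varphi_i>0$. A later return has $\varphi_i=\pi(1+O(\varepsilon))$ and $\gamma_i=O(\varepsilon\sigma_j)$.

Thus (12) holds in every case. □

As an example, take $D=1$ and $d=0$. The program minimizes the weighted value of $f_1y+f_2x_0+f_3x_1+f_4(x_1+s_1+r)$ over nonnegative variables satisfying

$$x_0+s_0=1,\qquad t(x_1+s_1+r)=s_0+y+r,\qquad 2(x_0+x_1+r)+s_1\le2.$$

The objective vectors of its five cells are

$$(2t-1)f_1+2f_4,\qquad f_2,\qquad\frac{f_3+f_4}{t},\qquad\frac{f_4}{t-1},\qquad\frac{f_4}{t}.$$

The first four differ from the last at the scales $t$, $1$, $t^{-1}$, and $t^{-2}$. So one affine constraint, with constant costs, already produces depth four.

To treat the moments of $T$, we change the speed of the clock.

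**Lemma 3.3.** *Let a program satisfy Assumption 1, and replace $t$ by $t^k$ in its data. The new program has degree $(kD,kd)$ and the same cells, and its stabilization time has a finite moment of order $k-1$.*

*Proof.* Only the last assertion needs proof. In the original program, $p_j-p_i$ is a power of $t$ times $\nu_{ij}+O(1/t)$. Hence there is a constant $\Gamma$ with the following property for all large $\tau$: if $w\in(0,1)^q$ and $|w^T\nu_{ij}|>\Gamma/\tau$ for every pair $i\ne j$, then $T(w)\le\tau$. It follows that $\mu(T>\tau)=O(1/\tau)$. After the substitution this becomes $O(\tau^{-k})$. □

**Theorem 3.4.** *Let $q\ge3$. Among programs of degree $(D,d)$ satisfying Assumption 1, the largest depth is*

$$d+1\quad\text{if }D=0,\qquad\qquad d+\lfloor7D/3\rfloor+2\quad\text{if }D\ge1.$$

*For every positive integer $k$, the same number is the largest depth among such programs of degree $(kD,kd)$ for which $T^{k-1}$ is integrable.*

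*Proof.* The upper bounds are Theorem 2.6. For $D\ge1$, the lower bound follows from Lemmas 3.1 and 3.2. For $D=0$, minimize over a standard simplex whose cost columns are $t^df_1,t^{d-1}f_2,\dots,f_{d+1}$, and $0$. Its cells form the staircase with $d+1$ steps. Lemma 3.3 gives the last statement. □

When only the costs move, we obtain an exact answer for every individual family of cells.

**Corollary 3.5.** *Suppose that the cells of a program satisfying Assumption 1 have depth $h\ge1$. Let $k\ge1$ and $d\ge0$ be integers. The same cells arise from such a program with constant constraints, costs of degree at most $d$, and integrable $T^{k-1}$ if, and only if, $k(h-1)\le d$.*

*Proof.* Necessity is Theorem 2.6 with $D=0$. For sufficiency, take vectors as in (1), and minimize over a standard simplex with cost columns $\sum_lt^{h-l}a_i^l$. This program has the required cells and has degree $(0,h-1)$. Now apply Lemma 3.3. □

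## 4 Economic Interpretations

In the economic model of [4], the objectives count the amounts of $q$ kinds of labor, and $w$ is the vector of wages. A cell is a range of wages for which the same processes are used in the long run. The depth is the number of successive static cost criteria needed to predict that choice. Labor inputs cannot be negative, and this restriction changes the constant in our bound.

**Theorem 4.1.** *Under Assumption 1, suppose that $C(t)\ge0$ for all large $t$. If $k$ is a positive integer and $T^{k-1}$ is integrable, then the depth satisfies*

$$k(h-2)\le d+\tfrac43D.$$

*For $q\ge3$ and $D\ge1$, the largest depth of a program of degree $(D,d)$ with nonnegative costs is exactly $d+\lfloor4D/3\rfloor+2$.*

*Proof.* For the inequality we may assume that $h\ge3$. Let $i$ and $j$ be cells, and let $w\in U_i$. Then $0\le w^Tp_i\le w^Tp_j$ for large $t$. Since $w$ is positive and the vectors $p_i,p_j$ are nonnegative, this gives $\deg p_i\le\deg p_j$. Thus the vectors of all cells have a common degree $\theta$.

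It follows that $\delta(S_h)\le\theta$. By Lemma 2.1, we also have $\deg\Delta_i\le\min\{D,\ d+D-\theta\}$ for every cell. So (4), with $r=3$, yields

$$3k(h-2)\le3\theta+3(d+D-\theta)+D=3d+4D.$$

For sharpness, put $h=d+D+1+e=d+\lfloor4D/3\rfloor+2$. Form the *short program* from (6)–(8) by deleting the purchases and the constraint (7). Assign $f_{d+1},\dots,f_h$, in order, to the withdrawals and returns, and define the $g_\alpha$ by (5) with the new $h$.

The condition $s_D\ge0$ now reads

$$\sum_a\varepsilon^{D-a}x_a+\sum_i(1-O(\varepsilon))r_i\le\varepsilon^D.$$

So all variables are bounded by a constant for large $t$. In the proof of Lemma 3.2, the combinations $\xi$ chosen for withdrawals and returns do not involve $z$. That proof therefore shows that $u^j$ is eventually the only optimal point for $w\in Q_j$, $j>d$.

Next add variables $y_1,\dots,y_d\ge0$ with costs $t^{d+1-j}f_j$, and replace $o_0=1$ by $o_0+\sum_jy_j=1$. The feasible region becomes the convex hull of the old region and $d$ new points, each with one $y_j$ equal to $1$ and all other variables zero. The old objective values are bounded. Hence the $j$th new point is eventually the only optimum on $Q_j$ for $j\le d$, and nothing changes on the other $Q_j$. The cells form the staircase with $h$ steps.

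Finally, add a constraint stating that all the variables, together with a new slack, sum to a large constant. Add a large multiple of $t^d$ times this sum to every objective. This makes the costs nonnegative and preserves both the cells and the degree $(D,d)$. □

Now consider an economy with $m$ commodities. Let $G(t)$ and $F(t)$ be its output and input matrices, with one row for each process. Let $L\ge0$ be its labor matrix, let $\rho(t)$ be one plus the rate of profit, and let $\beta(t)$ be the bundle of final demands. The model of [4] leads to the program

$$\min\{w^TL^Tx:(G(t)-\rho(t)F(t))^Tx\ge\beta(t),\ x\ge0\}, \tag{13}$$

which we put in standard form with surplus variables.

**Theorem 4.2.** *Suppose that $L$ is constant, that $G-\rho F$ and $\beta$ are affine in $t$, and that (13) is feasible for large $t$. Then its depth is at most $\lfloor4m/3\rfloor+2$, whatever the number of processes.*

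*For $m,q\ge3$, there is such an economy of depth $\lfloor(4m-2)/3\rfloor$. In this economy every process produces one commodity and uses labor, and there is final demand for a single commodity.*

*Proof.* The program satisfies Assumption 1 with degree $(m,0)$, so the upper bound follows from Theorem 4.1.

For the example, take the short program with $d=0$ and $D=m-2$. Its depth is $\lfloor4D/3\rfloor+2=\lfloor(4m-2)/3\rfloor$. The commodities are the nodes $0,\dots,D$ and one more commodity $*$. The processes are the variables of the short program and one more process $v$. Let $\rho=1$, and let the final demand be $t$ units of commodity $0$.

At unit intensity, each process yields $t$ units of one commodity. The processes $x_l$ and $s_l$ produce $l$, the returns produce $D$, and $v$ produces $*$.

Each process also consumes one unit of commodities in total. For $l<D$, the process $s_l$ uses commodity $l+1$. The return $r_i$ uses $c_{li}$ units of each commodity $l$ and takes the remainder from $*$. All other processes use only $*$.

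The labor vector of a process is its cost column in the short program, taken to be zero for $v$, plus $(M,\dots,M)^T$. We choose $M$ so large that all entries are positive.

No optimal solution has a surplus of any commodity. Otherwise we could slightly reduce an active process producing that commodity, keeping feasibility and saving labor. Without surpluses, the balances for $0,\dots,D$ are the equations (6) of the short program, and the balance for $*$ determines a nonnegative value of $v$. Adding all the balances shows that the intensities sum to $t/(t-1)$. The terms in $M$ therefore add only a constant to the objective, and the economy has the same cells as the short program. □

The two bounds in Theorem 4.2 differ by at most three. So, with at least three kinds of labor, the worst case for these economies is $4m/3+O(1)$ successive cost criteria.

## 5 Conclusion

For polynomial data and at least three objectives, we have determined how deep the cells of an asymptotic multiple objective linear program can be. Each degree in the costs adds one level. Each degree in the constraints adds $7/3$ levels in general and $4/3$ levels when the costs are nonnegative, up to rounding and an additive constant. Depth also limits the moments of the stabilization time, and in particular a bounded stabilization time requires depth at most one.

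Two questions are left open. We do not know the exact largest depth under the moment condition when $D\ge1$ and $k$ fails to divide both $D$ and $d$. Also, depth concerns only the sets $V^i$ of full dimension, and it would be interesting to know how many further comparisons are needed to identify the others.
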